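# On the size of formulations of polytopes related to the order statistics of an assignment matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a $k$-by-$n$ $\{0,1\}$ matrix with a single 1 in each column, sort the row indices of its ones, and append their weighted sum with integer weights $0\le\lambda_1,\dots,\lambda_n\le W$. For bounded or polylogarithmic $W$, we determine for which weights the convex hull of these points has a linear formulation of quasi-polynomial size. Let $\beta_p$ be the minimum of $k$ and the number of indices $j$ with $\lambda_{j+p}\ne\lambda_j$. The extension complexity is at most $(nk)^{\beta_1+2}$, and it is at least $2^{\Omega(\beta_1^{1/120})}$ for every weight vector with $\beta_1\ge W^{60}$. For bounded weights and polynomially bounded costs, the randomized time needed to optimize is governed by $\beta_2$ instead, the lower bound being conditional. We also append separately the sorted indices whose ranks lie in a set $R$. When $n$ is polynomially bounded in $k$, the resulting polytope has a linear or semidefinite formulation of polynomial size if and only if $R$ is covered by a bounded number of intervals of length $\log k$.

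## 1 Introduction and motivations

Let $z^1,\dots,z^n$ be variables with values in $[\![1,k]\!]$, where $k\ge2$. We encode them by the assignment matrix $y$ with $y^i_l=1$ if and only if $z^i=l$, and we write $A_{k,n}$ for the set of these matrices. Let $z^{(1)}\le\dots\le z^{(n)}$ be the sorted values. A weight vector $\lambda\in[\![0,W]\!]^n$, with $W\ge1$, defines the polytope

$$P_\lambda=Conv\Big\{(y,h)\ \Big|\ y\in A_{k,n},\ h=\sum_{j=1}^n\lambda_jz^{(j)}\Big\}.$$

Adding a constant to all weights changes $h$ by a linear function of $y$, so their nonnegativity is no restriction.

For $\lambda=(1,0,\dots,0)$ and $\lambda=(0,\dots,0,1)$, $h$ is the index of the lowest and of the highest nonzero row. Ben-Ameur, Glorieux and Neto [3] introduced these two polytopes for frequency assignment, makespan scheduling and graph orientation. They described them completely, later gave compact extended formulations [4], and proposed to look for extensions that remain tractable.

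Other weights give the median, the range, the sum of the $r$ largest values and trimmed sums. In general, $h$ is the *ordered median* objective of location theory [19], also called an ordered weighted average. Many integer programming formulations of this objective have been proposed (see, e.g., [5,10]), and $P_\lambda$ is what an ideal one has to describe when there are no side constraints. Lower bounds for $P_\lambda$ also apply to ordered median paths and spanning trees, as one sees by putting in series $n$ bundles of $k$ parallel edges.

If the columns of a fractional $y$ are read as probability distributions, then $P_\lambda$ gives the sharp bounds on the expectation of $h$ over all couplings. The case of a single order statistic has recently been studied by Lin, Sun and Wang [17].

The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities of a linear system that projects onto $P$. Standard arguments give small formulations of $P_\lambda$ when $\lambda$ is monotone or changes value a bounded number of times (cf. [20,21]). We are not aware of any superpolynomial lower bound for these polytopes. For $p\in\{1,2\}$, let

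$$\beta_p=\min\big(k,\ |\{j:\lambda_{j+p}\ne\lambda_j\}|\big).$$

We prove the following results.

- If $W$ is polylogarithmic in $nk$, then $\mathrm{xc}(P_\lambda)$ is quasi-polynomial if and only if $\beta_1$ is polylogarithmic. The lower bound is unconditional and applies to each individual weight vector.
- If $W$ is bounded and the costs are polynomially bounded, then optimization over $P_\lambda$ takes randomized time $(nk)^{O(\beta_2+1)}$. It is NP-hard along every efficiently computable family with bounded $W$ and $\beta_2\ge n^{\Omega(1)}$.
- If the values $z^{(j)}$, $j\in R$, are appended separately and $n\le k^{O(1)}$, then linear or semidefinite formulations of polynomial size exist exactly when $R$ is covered by $O(1)$ intervals of length $\log k$.

For example, take $k=n$. The weights $(0,1,0,1,\dots)$ give an easy optimization problem with no small formulation, whereas $(0,0,1,0,0,1,\dots)$ give an NP-hard one. This recalls the special role of gaps of length one in the general factor problem [9].

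For periodic weights, a reduction from matching or exact cover is easy to find. The difficulty is to handle weights with no pattern. We add up translates of the partial sums of $\lambda$, with multiplicities taken from the increments of $\lambda$ itself. The result is close to a squared Euclidean distance, whatever $\lambda$ is, and the triangle inequality then takes the place of periodicity.

Section 2 bounds the extension complexity of $P_\lambda$, and Section 3 treats optimization. Section 4 deals with several order statistics appended separately, and Section 5 concludes. We have not tried to optimize the exponents.

## 2 Formulations of $P_\lambda$

The upper bound uses the enumeration of thresholds, which is classical for such objectives [21].

**Lemma 1** $\ \mathrm{xc}(P_\lambda)\le(nk)^{\beta_1+2}$.

*Proof.* Suppose that $\lambda_{j+1}\ne\lambda_j$ for exactly $B$ indices. They cut the ranks into $B+1\le n$ blocks on which $\lambda$ is constant.

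Fix thresholds $1=t_0\le t_1\le\dots\le t_{B+1}=k$. Give each column a block $a$ and a row in $[\![t_{a-1},t_a]\!]$, so that each block receives as many columns as it has ranks. These choices are the vertices of a transportation polytope with at most $n^2k$ nonnegative variables. Sorting each block sorts the whole vector $z$, so $(y,h)$ is a linear function of these variables.

Every vertex of $P_\lambda$ arises for some thresholds, and there are at most $\min(k^B,n^k)\le(nk)^{\beta_1}$ choices of thresholds. Balas's formulation of the union [2] gives the bound. □

We turn to the lower bound. Let $n_l$ be the number of ones in rows $1,\dots,l$ of $y$, and let $F(j)=-(\lambda_1+\dots+\lambda_j)$ for $j\in[\![0,n]\!]$. Since $z^{(j)}=k-|\{l<k:n_l\ge j\}|$, we have

$$h=-kF(n)+\sum_{l=1}^{k-1}F(n_l).\tag{1}$$

In Lemmas 2 to 4 we fix $s\in\{2,3\}$ and an integer $N$ such that

$$N\ge\max(W,100),\qquad\beta_{s-1}\ge N^{60}.\tag{2}$$

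The case $s=2$ serves in this section, and the case $s=3$ in the next one.

Let $a_j=\lambda_{j+s-1}-\lambda_j$ for $j\in[\![1,n-s+1]\!]$. Let $\Phi(j)=F(j)$ if $s=2$, and $\Phi(j)=F(j)+F(j+1)$ if $s=3$. With the notation $f''(d)=f(d+1)-2f(d)+f(d-1)$, we have $\Phi''(j)=-a_j$. Moreover $|a_j|\le W$, and any sum of consecutive $a_j$ telescopes to a number of absolute value at most $2W$.

Starting from the index 1, cut off successively the shortest intervals $I$ with $\sum_{j\in I}a_j^2\ge N^{31}$. Each contains at most $N^{31}$ nonzero terms, so we obtain at least $N^{29}$ intervals. Each has at least $N^{29}$ elements and satisfies $\sum_{j\in I}a_j^2\le2N^{31}$.

We keep the intervals numbered $2,4,\dots,2N^2$ and call them *segments*. At least $N^{29}$ indices separate a segment from any other segment and from both ends of $[\![1,n-s+1]\!]$.

For a segment $I$ and $d\in\mathbb Z$, define

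$$g_I(d)=\sum_{j\in\mathbb Z}(S_{j+d}-S_j)^2,\qquad\text{where }S_j=\sum_{i\in I,\ i<j}a_i.$$

This function is even, $g_I(0)=0$, and $g_I(1)=\sum_{j\in I}a_j^2$. The triangle inequality in $\ell^2(\mathbb Z)$ gives

$$\sqrt{g_I(d+d')}\le\sqrt{g_I(d)}+\sqrt{g_I(d')},\qquad\text{hence}\qquad g_I(d)\le2d^2N^{31}.\tag{3}$$

The next lemma produces both $g_I$ and $-g_I$ from terms of the kind that occur in (1).

**Lemma 2** *Let $I$ be a segment and $\sigma\in\{-1,1\}$. There are a multiset $U$ of at most $40N^{33}$ integers, each within distance 1 of $I$, and an affine function $\ell$ with integer coefficients such that*

$$\Big|\sum_{u\in U}F(u+d)+\ell(d)-\sigma g_I(d)\Big|\le N^6,\qquad\forall d\in[\![-2N,2N]\!].$$

*Proof.* Let $r(d)$ be the sum of $a_ja_{j+d}$ over all $j$ such that $j$ and $j+d$ both lie in $I$. For $d\ge0$, expanding the squares gives $g_I(d)=\sum_{0\le u,u'<d}r(u-u')$. As $g_I$ and $r$ are even, it follows that $g_I''=2r$. Let

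$$\Theta(d)=\sum_{j\in I}2(W-\sigma a_j)\,\Phi(j+d).$$

For $|d|\le2N$,

$$(\Theta-\sigma g_I)''(d)=-2W\sum_{j\in I}a_{j+d}+2\sigma\sum_{j\in I,\ j+d\notin I}a_ja_{j+d}.$$

The last sum has at most $2N$ terms, so the right-hand side has absolute value at most $4W^2+4NW^2\le8N^3$.

Subtract from $\Theta-\sigma g_I$ the affine function that agrees with it at 0 and 1. By summing twice, we see that the remainder has absolute value at most $8N^3\cdot N(2N+1)\le N^6$ on $[\![-2N,2N]\!]$.

If $a$ vanishes on $[\![j-2N,j+2N]\!]$, then $\Phi(j+d)$ is affine for $|d|\le2N$, and we move this term of $\Theta$ into $\ell$. Every remaining $j$ is within distance $2N$ of an end of $I$ or of a nonzero term in $I$. Hence at most $5N^{32}$ indices remain.

Their coefficients in $\Theta$ are integers in $[\![0,4N]\!]$, and $\Phi$ is a sum of at most two translates of $F$. Listing these translates with their multiplicities gives $U$. □

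Different segments may have unrelated functions $g_I$. We therefore select a segment whose function is controlled by those of the preceding segments.

**Lemma 3** *Let $I_0,\dots,I_N$ be consecutive segments, and write $g_t=g_{I_t}$. There is $p\in[\![0,N]\!]$ such that the function*

$$H(d,c)=N^{17}\sum_{t<p}g_t(d)+\sum_{i=1}^{s-1}\big(g_p(i)-g_p(d+c-i)\big)$$

*has the following properties.*

1. $H(0,0)=H(0,s)=0$.
2. $H(0,c)\ge N^{27}$ *for* $c\in[\![1,s-1]\!]$.
3. $H(d,c)\ge H(0,c)-14N^{24}$ *for* $d\in[\![-N,N]\!]$ *and* $c\in[\![0,s]\!]$.

*Proof.* For each $d\in[\![1,N]\!]$, mark the first index $t$ with $g_t(d)>N^{17}$, if there is one. At most $N$ indices are marked. Let $p$ be an unmarked one. For every $|d|\le N$, we then have

$$g_p(d)\le N^{17}\qquad\text{or}\qquad\sum_{t<p}g_t(d)>N^{17}.\tag{4}$$

Property 1 follows from the evenness of $g_p$, and so does the identity $H(0,c)=g_p(s-1)$ for $0<c<s$. This proves Property 2 when $s=2$.

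Suppose that $s=3$. Let $\tilde a$ agree with $a$ on $I_p$ and vanish elsewhere, so that $g_p(2)=\sum_i(\tilde a_i+\tilde a_{i+1})^2$. If $\tilde a_j\ne0$, then $\tilde a_i+\tilde a_{i+1}\ne0$ for some $i\in[\![j,j+2W-1]\!]$. Otherwise we would have $a_j=a_{j+2}=\dots=a_{j+2W}$, and hence $|\lambda_{j+2W+2}-\lambda_j|\ge W+1$. At least $N^{31}/W^2$ of the $\tilde a_j$ are nonzero, so $g_p(2)\ge N^{31}/(2W^3)\ge N^{27}$.

For Property 3, write

$$H(d,c)-H(0,c)=N^{17}\sum_{t<p}g_t(d)-\sum_{i=1}^{s-1}\big(g_p(d+c-i)-g_p(c-i)\big).$$

Here $|c-i|\le2$, so $g_p(c-i)\le8N^{31}$. In the first case of (4), inequality (3) bounds each term of the second sum by $2\sqrt{8N^{48}}+N^{17}\le7N^{24}$. In the second case, the first term exceeds $N^{34}$, while the second sum is at most $16N^{33}$ by (3). □

Let $E$ be a family of $m$ subsets of size $s$ whose union is $V$. An *exact cover* is a subfamily that partitions $V$. Given rows $r_e$, $e\in E$, we say that $y$ *represents* the exact cover $M$ if row $r_e$ contains $s$ ones for $e\in M$ and no one for $e\notin M$.

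**Lemma 4** *Assume (2) and $sm\le N$. In time polynomial in $nk$, one can compute rows $r_e$ and an affine function $L(y)$ with integer coefficients of absolute value $(nk)^{O(1)}$, such that $\Psi(y,h)=(h+L(y))/(4N^{26})$ has the following properties.*

1. *At every vertex of $P_\lambda$ we have $\Psi\ge0$, and $\Psi\ge1$ if $y$ represents no exact cover.*
2. *Every exact cover is represented by a vertex with $\Psi\le1/2$.*

*Proof.* Number the members of $E$ from 1 to $m\le N/2$. Give each of them, in order, its own $N+1$ consecutive segments, and let $H_e$ be the function of Lemma 3.

We first express $H_e$ through $F$. Apply Lemma 2 with $\sigma=1$ to $I_0,\dots,I_{p-1}$, and let $U_e$ consist of $N^{17}$ copies of each resulting multiset. Apply it with $\sigma=-1$ to $I_p$, and let $U'_e$ be the union of the translates of the resulting multiset by $-i$, for $i\in[\![1,s-1]\!]$.

For $|d|\le N$ and $0\le c\le s$, and up to an affine function of $(d,c)$ with integer coefficients, the sum

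$$\sum_{u\in U_e}F(u+d)+\sum_{u\in U'_e}F(u+d+c)\tag{5}$$

is within $(N^{18}+2)N^6\le2N^{24}$ of $H_e(d,c)$. All these multisets together have at most $40N^{52}$ elements.

We lay out the rows from the bottom. For $e=1,\dots,m$, we take in turn:

- one row for each element of $U_e$, in increasing order;
- the row $r_e$;
- one row for each element of $U'_e$, in increasing order;
- a row $r'_e$.

We then add one last row. This uses at most $40N^{52}+N+1\le k$ rows.

Next we give each column a set of allowed rows. There are $sm$ *mobile* columns. Each $v\in V$ has one, allowed in the rows $r_e$ with $v\in e$. The other $sm-|V|$ mobile columns are spares, allowed in all rows $r'_e$.

The remaining $n-sm$ columns are *fixed*, with one allowed row each. We place them in the rows associated with the multisets and in the last row, so that exactly $u-s(e-1)$ of them lie at or below the row of an element $u$ of $U_e$ or $U'_e$. This is possible because the separation of the segments makes these numbers nondecreasing from bottom to top and keeps them in $[\![0,n-sm]\!]$.

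Call $y$ *admissible* if every column is in an allowed row. Let $c_e$ be the number of ones in row $r_e$. Let $d_e$ be the number of mobile columns below $r_e$, minus $s(e-1)$. Both are affine functions of $y$.

For admissible $y$, we have $|d_e|\le N$ and $0\le c_e\le s$. The row $l$ of $u\in U_e$ has $n_l=u+d_e$, and the row $l$ of $u\in U'_e$ has $n_l=u+d_e+c_e$. These rows therefore contribute to (1) exactly the sums (5) at $(d_e,c_e)$.

Each of the $2m$ rows $r_e,r'_e$ contributes a constant, up to an error of $WN$. The last row and those above it contribute constants. Hence there is an affine function $L_0$, with polynomially bounded integer coefficients, such that

$$\Big|h+L_0(y)-\sum_eH_e(d_e,c_e)\Big|\le2N^{25}\qquad\text{for all admissible }y.\tag{6}$$

Let $L$ be $L_0+N^{26}$ plus a multiple of the number of columns outside their allowed rows. A polynomially bounded multiple suffices to make $\Psi\ge1$ at every inadmissible vertex.

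At an admissible vertex, (6) and Lemma 3 give

$$h+L(y)\ge\sum_eH_e(0,c_e)-7N^{25}-2N^{25}+N^{26}\ge\sum_eH_e(0,c_e).$$

Thus $\Psi\ge0$, and $\Psi\ge N/4\ge1$ unless every $c_e$ is 0 or $s$. In that case the sets $e$ with $c_e=s$ partition $V$. This proves the first property.

Given an exact cover $M$, put the column of each $v$ in the row of the member of $M$ that contains $v$. Put $s$ spares in $r'_e$ for each $e\notin M$. This uses all the spares and gives $d_e=0$ and $c_e\in\{0,s\}$ for every $e$. By (6), $h+L(y)\le2N^{26}$, which proves the second property. □

We use two known results. The first is the factorization theorem of Yannakakis [23], in the following form. If affine functions $f_a$ are nonnegative on a face of a polytope $P$, and the points $x_b$ lie in that face, then the matrix $(f_a(x_b))$ has nonnegative rank at most $\mathrm{xc}(P)+1$.

The second is the strengthening by Braun and Pokutta [7] of Rothvoss's theorem [22]. Write $\delta(T)$ for the set of edges leaving a vertex set $T$. For fixed $0<\varepsilon<1$ and even $v$, the matrix with entries $|M\cap\delta(T)|-1+\varepsilon$, indexed by the perfect matchings $M$ and the odd vertex sets $T$ of $K_v$, has nonnegative rank $2^{\Omega(v)}$.

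**Theorem 5** *There is an absolute constant $\kappa>0$ such that every $\lambda\in[\![0,W]\!]^n$ with $\beta_1\ge W^{60}$ satisfies*

$$2^{\kappa\beta_1^{1/120}}\le\mathrm{xc}(P_\lambda)\le(nk)^{\beta_1+2}.$$

*Along any family in which $W$ is polylogarithmic in $nk$, $\mathrm{xc}(P_\lambda)$ is quasi-polynomial in $nk$ if and only if $\beta_1$ is polylogarithmic in $nk$.*

*Proof.* The upper bound is Lemma 1, which holds for all $\lambda$. Since $\mathrm{xc}(P_\lambda)\ge2$, we may assume for the lower bound that $\beta_1$ exceeds a large constant.

Take $s=2$ and $N=\lfloor\beta_1^{1/60}\rfloor$. Let $v$ be the largest even integer with $v(v-1)\le N$, and apply Lemma 4 to the edges of $K_v$. The exact covers are the perfect matchings.

With $c_e(y)$ the number of ones in row $r_e$, each odd set $T$ gives the inequality

$$\frac12\sum_{e\in\delta(T)}c_e(y)-1+\Psi(y,h)\ge0.$$

It is valid for $P_\lambda$. Indeed, it is clear at vertices with $\Psi\ge1$, and every other vertex represents a perfect matching, which meets $\delta(T)$.

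For each perfect matching $M$, choose a representing vertex at which $\Psi$ takes a value $\psi_M\le1/2$. The slack there is $|M\cap\delta(T)|-1+\psi_M$. Adding the nonnegative matrix with entries $1/2-\psi_M$, of rank at most one, gives the matrix of Braun and Pokutta with $\varepsilon=1/2$. Hence $\mathrm{xc}(P_\lambda)+2\ge2^{\Omega(v)}$, where $v=\Omega(\beta_1^{1/120})$.

For the last assertion, the lower bound shows that $\beta_1\le\max\big(W^{60},(\kappa^{-1}\log_2\mathrm{xc}(P_\lambda))^{120}\big)$ for every $\lambda$, and Lemma 1 gives the converse. □

Some condition relating $\beta_1$ to $W$ is necessary, because nondecreasing weights such as $\lambda_j=j$ have formulations of polynomial size. For them, $h$ is a maximum over the assignments of weights to columns, so the upper boundary of $P_\lambda$ comes from a bipartite matching polytope. The lower boundary is attained by coupling the columns comonotonically. It is the sum over $l$ of the ordered median of the numbers $\sum_{l'\ge l}y^i_{l'}$, which has the compact formulation of [20].

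## 3 Optimization problem

We now consider the problem of computing

$$\min\Big\{h+\sum_{i=1}^n\sum_{l=1}^k\gamma^i_ly^i_l\ \Big|\ (y,h)\in P_\lambda\Big\},\tag{7}$$

where the costs $\gamma^i_l$ are integers of absolute value at most $\Gamma\ge1$. Matching algorithms can deal with alternating weights, which is why $\beta_2$ replaces $\beta_1$.

**Theorem 6** *The value of (7) can be computed by a randomized algorithm with bounded error in time $(nk)^{O(\beta_2+1)}(W\Gamma)^{O(1)}$.*

*Proof.* If $\beta_2=k$, enumerate the at most $(n+1)^k$ vectors of row sums. Each determines $h$ and leaves a transportation problem.

Otherwise, cut the ranks between $j$ and $j+1$ whenever $\lambda_{j+2}\ne\lambda_j$. The weights have period two on each piece. Split off the first rank of a piece if its weight exceeds that of the second, and then the last rank if the remaining length is odd. We obtain $A\le3(\beta_2+1)$ blocks. Each is either a single rank or a *paired block*, of even length, with weights $p,q,\dots,p,q$ and $p\le q$.

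If $x_1\le\dots\le x_{2r}$, then $\sum_i(px_{2i-1}+qx_{2i})$ is the minimum, over all pairings of these numbers, of the sum of

$$p\min(x,x')+q\max(x,x')=\tfrac{p+q}2(x+x')+\tfrac{q-p}2|x-x'|$$

over the pairs $\{x,x'\}$. This holds because pairing consecutive points on a line minimizes the total distance.

Enumerate the thresholds $1=t_0\le\dots\le t_A=k$. For each choice, build a multigraph whose vertices are the columns and the single-rank blocks.

- For each paired block $a$, join any two columns $i,i'$ by an edge of colour $a$. Its cost is the minimum of $\gamma^i_l+\gamma^{i'}_{l'}+p\min(l,l')+q\max(l,l')$ over $l,l'\in[\![t_{a-1},t_a]\!]$.
- Join each block $a$ consisting of one rank $j$ to each column $i$ by an edge of colour $a$. Its cost is the minimum of $\gamma^i_l+\lambda_jl$ over $l\in[\![t_{a-1},t_a]\!]$.

Consider the perfect matchings in which each paired block of length $2r$ has exactly $r$ edges of its colour. Such a matching yields an assignment matrix whose objective value is at most the cost of the matching. Conversely, with its own thresholds, an assignment matrix yields such a matching whose cost is at most its objective value. So (7) is the least cost of such a matching over all thresholds.

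Shift all edge costs by the same amount to make them nonnegative. Give an edge of colour $a$ and cost $c$ the weight $c(n+1)^A+(n+1)^{a-1}$. The weight of a matching then determines both its cost and its number of edges of each colour.

The existence of a perfect matching of prescribed weight can be tested in randomized pseudo-polynomial time [8,18]. Testing every possible cost, with enough repetitions, gives the result. □

**Theorem 7** *Fix $W$. For each $n$, let $\lambda\in[\![0,W]\!]^n$ and $k\le n^{O(1)}$ be computable in time polynomial in $n$. Consider (7) along this family, with polynomially bounded costs.*

1. *If $\beta_2\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then (7) is NP-hard.*
2. *If $\log\beta_2/\log\log n\to\infty$, then (7) has no randomized quasi-polynomial algorithm, unless exact cover by $m$ triples can be solved in randomized time $2^{O(m^\varepsilon)}$ for every $\varepsilon>0$.*

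*Proof.* Take an instance of exact cover by $m$ triples, an NP-complete problem [11]. We may assume that every element lies in a triple and that $3m\ge\max(W,100)$.

If $\beta_2\ge(3m)^{60}$, Lemma 4 applies with $s=3$ and $N=3m$. The minimum of $h+L(y)$ is then at most $2N^{26}$ if an exact cover exists, and at least $4N^{26}$ otherwise.

Under the first hypothesis, some $n$ polynomial in $m$ is large enough. Under the second, $n=\lceil2^{m^\eta}\rceil$ is large enough for any fixed $\eta>0$ and all large $m$. An algorithm running in time $2^{O((\log n)^a)}$ would then solve the instance in time $2^{O(m^{a\eta})}$. □

The exception in the second statement would contradict the randomized exponential time hypothesis.

## 4 Variants

A model may need several order statistics as separate variables. For a nonempty set of ranks $R\subseteq[\![1,n]\!]$, let

$$P_R=Conv\big\{\big(y,(z^{(j)})_{j\in R}\big)\ \big|\ y\in A_{k,n}\big\}.$$

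Enumerating thresholds gives a formulation of size $k^{|R|}(nk)^{O(1)}$. We show that the right parameter is a covering number of $R$ rather than its cardinality.

Let $b=\lceil\log_2k\rceil$, and let $\rho$ be the least number of intervals of $b$ consecutive integers that cover $R$. The greedy cover gives ranks $j_1<\dots<j_\rho$ in $R$ with $j_{t+1}\ge j_t+b$, such that the *windows* $[\![j_t,j_t+b-1]\!]\cap[\![1,n]\!]$ cover $R$.

The upper bound uses colour coding [1], which was applied to extended formulations in [14].

**Lemma 8** *We have $\mathrm{xc}(P_R)\le(nk)^{O(\rho)}$. The same bound holds for $P_\lambda$ if $\lambda_{j+1}=\lambda_j$ for all $j\in[\![1,n-1]\!]\setminus R$.*

*Proof.* Let $p\le\rho b$ be the number of ranks in the windows. The other ranks form at most $\rho+1$ maximal intervals, called *gaps*.

Prescribe the values $z^{(j)}$ at both ends of every window, in at most $k^{2\rho}$ ways. Each gap then receives the interval of rows between the neighbouring prescribed values, with 1 or $k$ in place of a missing neighbour.

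A random colouring of the columns with $p$ colours is injective on a given set of $p$ columns with probability $p!/p^p\ge e^{-p}$. By the union bound, some family of at most $1+e^pp\ln n$ colourings contains an injective one for every such set.

Fix the prescribed values and a colouring from the family. For each rank $j$ of the windows, in increasing order, do the following.

1. Choose a row $l_j$ that is at least the previously chosen one, and equal to the prescribed value if there is one.
2. Choose an unused colour and go through its columns in increasing order. Put exactly one of them in row $l_j$. Assign each of the others to a gap and to a row in the interval of that gap.

At the end, require each gap to have as many columns as ranks. Every successful run produces an assignment matrix with $z^{(j)}=l_j$ on the windows. Every assignment matrix is produced for some prescribed values and some colouring.

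A state of the procedure records the set of used colours, the current colour, column and row $l_j$, whether the column for rank $j$ has been chosen, and the number of columns in each gap. There are $2^p(n+1)^{\rho+1}(nk)^{O(1)}$ states, each with $(nk)^{O(1)}$ transitions.

Since $e^p\le k^{O(\rho)}$, all successful runs together are the source–sink paths of an acyclic digraph with $(nk)^{O(\rho)}$ arcs. The matrix $y$ and the rows $l_j$ are linear functions of the path, so the unit flow polytope projects onto $P_R$. Under the hypothesis on $\lambda$, the weights are constant on each gap, so $h$ is also a linear function of the path. □

**Lemma 9** *Let $G$ be a cubic graph with $v\le\rho/2$ vertices, and let $q\ge1$ satisfy $v(2^{3q}+1)<k$. Then $P_R$ has a face whose vertices correspond to the labellings of the edges of $G$ by elements of $\{0,1\}^q$. On this face, every function of the three labels around a vertex of $G$ is affine.*

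*Proof.* To each vertex $u\in[\![1,v]\!]$ we give the block of ranks $[\![j_{2u-1},j_{2u}]\!]$, of size $b_u>b\ge3q$. We also give it a *group* of $2^{3q}$ consecutive rows, one for each labelling of its three edges. The groups are placed in increasing order, with one separating row below, between and above them.

There are three kinds of columns.

- Each rank outside the blocks has a column, allowed only in the corresponding separating row.
- Each vertex $u$ has $b_u-3q\ge1$ *fillers*, allowed in all rows of its group.
- Each edge $e=uu'$ with $u<u'$ has columns $(e,i,\xi)$ for $i\in[\![1,q]\!]$ and $\xi\in\{0,1\}$. Such a column is allowed in the rows of $u$ where the $i$-th bit of the label of $e$ is $\xi$, and in the rows of $u'$ where that bit is $1-\xi$.

There are $3qv$ columns of the last kind, hence $n$ columns in all. Every row of group $u$ allows exactly $b_u$ columns.

Start with the face on which all columns are in allowed rows, and treat $u=1,\dots,v$ in turn. By induction, exactly $j_{2u-1}-1$ columns lie below group $u$ on the current face. As the group contains a filler, $z^{(j_{2u-1})}$ is one of its rows.

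Pass to the face where the valid inequality $z^{(j_{2u})}\ge z^{(j_{2u-1})}$ is tight. There, group $u$ contains at least $b_u$ columns. Pass again to the face where it contains exactly $b_u$. This maintains the induction.

At a vertex of the final face, each group has a single nonzero row, which contains all the columns it allows. If the rows of $u$ and $u'$ disagreed on a bit of the label of $uu'$, some column would lie in both, which is impossible. So these rows define a labelling of the edges. Conversely, every labelling gives a vertex of the face.

The entries of a filler of $u$ are the indicators of the possible labels around $u$, which proves the last assertion. □

We need a nonnegative sum of local functions that has no certificate of low degree. We recall Grigoriev's example [13], with its short proof.

For every large even $v$ there is a cubic graph $G$ on $v$ vertices with $|\delta(X)|\ge|X|/6$ whenever $|X|\le v/2$ [6]. Give its $m=3v/2$ edges variables $x_e\in\{-1,1\}$, and write $x_T=\prod_{e\in T}x_e$. Choose signs $\sigma_u$ with product $-1$, and let

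$$f(x)=\sum_{u=1}^v\frac{1-\sigma_ux_{\delta(u)}}2.$$

The numbers $\sigma_ux_{\delta(u)}$ have product $-1$, so $f\ge1$. The mean of $f$ is $v/2$.

**Lemma 10** *For large $v$ and any $\theta>0$, the function $f-\theta$ is not a sum of squares of polynomials of degree at most $v/60$.*

*Proof.* If an edge set $T$ with $|T|\le v/30$ is a cut, then its smaller side $X(T)$ has at most $v/5$ vertices. Put $\mathcal E(x_T)=\prod_{u\in X(T)}\sigma_u$ in that case, put $\mathcal E(x_T)=0$ if $T$ is not a cut, and extend $\mathcal E$ linearly. Then $\mathcal E(f-\theta)=-\theta$.

Call two edge sets of size at most $v/60$ equivalent if their symmetric difference is a cut. If $T,T',T_0$ are equivalent, then

$$X(T\triangle T')=X(T\triangle T_0)\triangle X(T'\triangle T_0),$$

because the right-hand side defines the same cut and has fewer than $v/2$ vertices. The matrix $(\mathcal E(x_Tx_{T'}))$ is therefore block diagonal, with positive semidefinite blocks of rank one. Hence $\mathcal E$ is nonnegative on the squares in question. □

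We also use two lifting theorems. Let $\varphi:\{-1,1\}^m\to\mathbb R_+$ have mean 1. Let $\deg_+\varphi$ be the least $d$ such that $\varphi$ is a sum of nonnegative functions of at most $d$ variables each.

- **Kothari, Meka and Raghavendra** [15, Theorem 1.7 of the arXiv version]. There are constants $c_0,C_0>0$ and, for each $q$, a function $\pi:\{0,1\}^q\times\{0,1\}^q\to\{-1,1\}$ with the following property. If $q\ge C_0\log m$, then the matrix $\varphi(\pi(\xi_1,\zeta_1),\dots,\pi(\xi_m,\zeta_m))$, indexed by $\xi$ and $\zeta$, has nonnegative rank at least $2^{c_0q(\deg_+(\varphi+1/m)-8\deg\varphi)}$.
- **Lee, Raghavendra and Steurer** [16, Theorem 1.8]. Let $d+2$ be the least degree of a sum-of-squares representation of $\varphi$. There is $C_\varphi>0$ such that, for $D\ge2m$, the matrix $\varphi(x|_S)$, indexed by $x\in\{-1,1\}^D$ and the $m$-subsets $S$ of $[\![1,D]\!]$, has positive semidefinite rank at least $C_\varphi(D/\log D)^{d/4}$.

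The size of a semidefinite formulation is the order of its matrices. The factorization theorem quoted in Section 2 also holds for this size and the positive semidefinite rank [12].

**Theorem 11** *There is an absolute constant $\kappa>0$ such that, for all $n$, $k$ and $R$,*

$$k^{\kappa\min(\rho,\,k^\kappa)}\le\mathrm{xc}(P_R)\le(nk)^{O(\rho)}.$$

*For every sufficiently large $r$ there is $k_0$ such that, if $\rho\ge r$ and $k\ge k_0$, every semidefinite formulation of $P_R$ has size at least $k^{\kappa r}$.*

*In particular, along any family with $n\le k^{O(1)}$, the following are equivalent: $P_R$ has linear formulations of polynomial size; $P_R$ has semidefinite formulations of polynomial size; $\rho$ is bounded.*

*Proof.* The upper bound is Lemma 8.

Fix a small absolute constant $\eta>0$. Let $v$ be the largest even integer not exceeding $\min(\rho/2,k^\eta)$. If $v$ is below a suitable constant, the lower bound follows from $\mathrm{xc}(P_R)\ge\dim P_R+1\ge k$.

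Otherwise $k$ is large. Take $q=\lfloor\frac16\log_2k\rfloor$, so that $v(2^{3q}+1)<k$ and $q\ge C_0\log m$. Apply Lemma 9 to the graph $G$ above, and let $\varphi=(f-1)/(v/2-1)$.

For any maps $\pi_e:\{0,1\}^q\to\{-1,1\}$, the function $\varphi((\pi_e(\zeta_e))_e)$ of the labelling $\zeta$ is nonnegative and affine on the face. The matrices of both lifting theorems consist of values of such functions at vertices of the face. For the first, take $\pi_e=\pi(\xi_e,\cdot)$. For the second, take $D=2^q$, regard $x$ as a map on labels, and label the $i$-th edge with the $i$-th element of $S$.

The function $\varphi+1/m$ is a positive multiple of $f-\theta$ for some $\theta>2/3$. A nonnegative function of $d$ variables is the square of a polynomial of degree at most $d$. Lemma 10 therefore gives $\deg_+(\varphi+1/m)>v/60$. Since $\deg\varphi=3$,

$$\mathrm{xc}(P_R)+1\ge2^{c_0q(v/60-24)}=k^{\Omega(v)}.$$

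For the semidefinite bound, take instead the largest even $v\le r/2$, so that $\varphi$ does not depend on $k$. By Lemma 10, its sum-of-squares degree exceeds $v/30$. The second lifting theorem then gives the bound $k^{\Omega(r)}$ for all large $k$.

Finally, suppose that $n\le k^{O(1)}$ and that $\rho\to\infty$ along a subsequence. Then $k\to\infty$ along it, since $\rho\le n$, and both lower bounds are superpolynomial in $nk$. □

Thus, when $n\le k^{O(1)}$, one can append all order statistics within $O(\log k)$ ranks of the minimum, the median and the maximum at polynomial cost. An unbounded number of ranks spaced at least $\log_2k$ apart cannot be appended at polynomial cost, however slowly that number grows.

## 5 Conclusion

For weights of polylogarithmic magnitude, we have characterized the ordered median objectives that admit an ideal linear formulation of quasi-polynomial size over assignment matrices. Whenever such a formulation exists, the enumeration of thresholds already provides one. For bounded weights and polynomially bounded costs, randomized algorithms go further by handling weights of period two, and Theorem 7 gives conditional evidence that this is the only additional case. For separately appended order statistics and $n\le k^{O(1)}$, we have located the exact boundary of polynomial size, for both linear and semidefinite formulations.

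Theorem 5 does not decide between polynomial and quasi-polynomial size for an individual weight vector, and it concerns linear formulations only. It also leaves open the weights whose range is large compared with their number of changes. The triangular weights $\lambda_j=\min(j,n+1-j)$ are a natural first case to study.
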